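# TOWARDS A SHORT PROOF OF THE LINEAR FACTORIZATION THEOREM FOR MULTI-AGENT Q VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear mixing function represents a cooperative task exactly when the action-value function is a sum of local terms. Theorem 3.3 of *Towards Completely Expressive Capacity of Mixed Multi-Agent Q Value Function* asserts that this happens if and only if the task is a decomposable MMDP. **That statement is false as printed, so it has no proof at full strength.** Necessity fails in a two-state task, and sufficiency fails for Q-learning with overlapping agent groups. We keep the definition of decomposability and give short proofs of two corrected equivalences. The first concerns sarsa and Q-learning value iteration and needs no nondegeneracy assumption. The second concerns the true action-values of a fixed task, and makes explicit the assumptions on which the original argument relies. Its necessity proof is one identity and a dimension count. Under the same nondegeneracy assumption, the count also identifies the tasks in which linear mixing represents every local policy's action-values.

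## 1 INTRODUCTION

Value decomposition lets a team learn from a shared reward while its agents act separately. Its simplest form is the Linear Mixing Function (LMF), which adds up local Q values (Sunehag et al., 2017). The main theorem of Anonymous (n.d.), hereafter *the source paper*, says that action-values have this additive form precisely when the reward is additive and each part of the task has self-contained transitions. The argument, in its Appendix C, passes through fifteen numbered equations.

We ask two questions: (1) In what sense is this equivalence true? (2) How little is needed to prove it?

The original argument relies on three assumptions that are absent from the statement:

- Averaging or maximizing over actions acts on each summand locally (its Eq.23 and Eq.27).
- A summand stays fixed when only another group's policy changes (after its Eq.32).
- Policy changes move the values enough to reveal the transitions (in the same passage).

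This paper makes three contributions: (1) we show by examples that none of these assumptions can simply be dropped; (2) with the assumptions made precise, we prove the equivalence in a few lines, and we give a value iteration form that does not need the third; (3) we find the condition that replaces decomposability when the second assumption is removed. No result of the source paper is used in the proofs.

## 2 Preliminary

### 2.1 MMDP

Let $\mathcal{MG}=\langle\mathcal S,\mathcal U,\mathcal P,r,n,\gamma\rangle$ be a Multi-agent Markov Decision Process (MMDP), with $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_n$. The spaces are finite, except in Appendix C. We take $0<\gamma<1$. For $\gamma=0$ the action-value equals $r$ and carries no information about $\mathcal P$.

For a state function $f$, a state-action function $q$ and a policy $\pi$, write

$$(\mathcal Pf)(s,u)=\sum_{s'}\mathcal P(s'|s,u)f(s'),\quad (\pi q)(s)=\sum_u\pi(u|s)q(s,u),\quad (\max q)(s)=\max_u q(s,u).$$

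One step of value iteration is

$$Tq=r+\gamma\mathcal PMq,$$

where $M=\pi$ for sarsa and $M=\max$ for Q-learning. The map $T$ is a $\gamma$-contraction in the supremum norm. Its unique fixed point is the action-value function, denoted by $\mathcal Q^\pi$ or $\mathcal Q^*$ respectively. With $V^\pi=\pi\mathcal Q^\pi$, we have $\mathcal Q^\pi=r+\gamma\mathcal PV^\pi$.

### 2.2 Value Decomposition

Fix a *family* of $k\ge2$ pairs $(\hat s_i,\hat u_i)$. Here $s\mapsto\hat s_i$ maps $\mathcal S$ onto a set $\hat{\mathcal S}_i$, for instance by keeping some or all state coordinates. The tuple $\hat u_i$ lists the actions of a group of agents. The groups are distinct, nonempty and proper. Both the groups and the state coordinates may overlap.

Let $\mathcal V_i$ be the space of functions of $\hat s_i$, and $\mathcal L_i\supseteq\mathcal V_i$ the space of functions of $(\hat s_i,\hat u_i)$. Put

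$$\mathcal V=\mathcal V_1+\dots+\mathcal V_k,\qquad\mathcal L=\mathcal L_1+\dots+\mathcal L_k.$$

A function is *linearly factorizable* if it belongs to $\mathcal L$.

**Locality.** A policy is *local* if, for each $i$, the marginal law of $\hat u_i$ depends on $s$ only through $\hat s_i$. We denote this marginal by $\pi_i(\cdot|\hat s_i)$.

**Separability.** We call $M$ *separable* if, for all $q_1\in\mathcal L_1,\dots,q_k\in\mathcal L_k$,

$$Mq_i\in\mathcal V_i\quad\text{and}\quad M\sum_iq_i=\sum_iMq_i.\tag{1}$$

Every local policy is separable. So is $\max$ when the groups are disjoint, because each summand can then be maximized independently.

## 3 Expressive Capacity of Linear Mixing Function

### 3.1 Decomposable MMDP: the Corrected Equivalence

**Definition 3.1** (source paper). $\mathcal{MG}$ is *decomposable* on the family if $r=\sum_ir_i$ with $r_i\in\mathcal L_i$ and, for each $i$, the law of the next local state $\hat s_i'$ depends on $(s,u)$ only through $(\hat s_i,\hat u_i)$.

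Let $\mathbf 1_{i,z}$ be the indicator of $\hat s_i=z$. These indicators form a basis of $\mathcal V_i$, and $\mathcal P\mathbf 1_{i,z}$ is the probability that $\hat s'_i=z$. Decomposability therefore says exactly that

$$r\in\mathcal L\quad\text{and}\quad\mathcal P\mathcal V_i\subseteq\mathcal L_i\ \text{ for all } i.\tag{2}$$

The source theorem claims that Eq.2 holds if and only if the action-value function lies in $\mathcal L$.

**Proposition 3.2.** *Both directions of that claim fail.*

1. *Some MMDP is decomposable on no family, although $\mathcal Q^*$ and every $\mathcal Q^\pi$ are sums of single-agent terms.*
2. *Some MMDP is decomposable on a family with overlapping groups, although $\mathcal Q^*\notin\mathcal L$.*

The examples are in Appendix B. The first correction asks that value iteration update each summand separately.

**Theorem 3.3.** *Let $M$ be separable. Then $\mathcal{MG}$ is decomposable **if and only if** there are maps $T_i:\mathcal L_i\to\mathcal L_i$ such that*

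$$T\sum_iq_i=\sum_iT_iq_i\qquad\text{for all }q_1\in\mathcal L_1,\dots,q_k\in\mathcal L_k.\tag{3}$$

*In that case the action-value function is the sum of the action-value functions of the $k$ sub-MMDPs, at every finite horizon and at infinite horizon.*

The second correction uses only the true action-values. It must exclude tasks such as $r=0$, whose values reveal nothing about the transitions.

**Definition 3.4.** A set $\Pi$ of local policies is *responsive* if some $\pi\in\Pi$ has the following property. For each $i$ and all but at most one $z\in\hat{\mathcal S}_i$, there is $\pi'\in\Pi$ with $V^{\pi'}\ne V^\pi$ whose marginals differ from those of $\pi$ only in $\pi_i(\cdot|z)$.

**Theorem 3.5.** *Let $\Pi$ be a responsive set of local policies.*

*(a) $\mathcal{MG}$ is decomposable **if and only if** one can write*

$$\mathcal Q^\pi=\sum_i\mathcal Q_i^{\pi_i}\qquad\text{for all }\pi\in\Pi,\tag{4}$$

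*where $\mathcal Q_i^{\pi_i}\in\mathcal L_i$ depends on the policy only through $\pi_i$.*

*(b) $\mathcal Q^\pi\in\mathcal L$ for all $\pi\in\Pi$ **if and only if***

$$r\in\mathcal L\quad\text{and}\quad\mathcal P\mathcal V\subseteq\mathcal L.\tag{5}$$

*In both parts, the condition on the task implies the factorization even without responsiveness.*

Both theorems are proved in Appendix A. Appendix C treats infinite spaces.

### 3.2 Discussions

**LMF can be exact in indecomposable MMDP.** Eq.2 requires the transition probabilities of $\hat s_i$ to depend on the $i$-th pair alone. Eq.5 allows them to be sums of contributions from all pairs. Example 1 lies in this gap, so excluding degenerate rewards does not rescue the printed theorem.

**For disjoint groups, absence of ties is enough.** Let the groups be disjoint. Let $\Pi$ contain all local policies, or all those in which the agents act independently. Suppose that some $\pi\in\Pi$ has $\mathcal Q^\pi=\sum_iq_i$, with $q_i\in\mathcal L_i$ and every $q_i(z,\cdot)$ nonconstant. Nonconstancy is automatic if greedy actions are unique and each group has at least two actions.

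Then $\Pi$ is responsive. Given $i$ and $z$, choose $b$ with $q_i(z,b)\ne(\pi q_i)(z)$. Let $\pi'$ follow $\pi$, but overwrite $\hat u_i$ by $b$ when $\hat s_i=z$. No other marginal changes, and $(\pi'-\pi)\mathcal Q^\pi\ne0$. If $V^{\pi'}=V^\pi$, then $\mathcal Q^{\pi'}=\mathcal Q^\pi$, which gives the contradiction $(\pi'-\pi)\mathcal Q^\pi=V^{\pi'}-V^\pi=0$.

**Overlapping groups.** The sarsa results allow overlaps. For Q-learning, factorizability survives when an overlapping family is obtained by merging the parts of a disjoint decomposition, because merging only enlarges $\mathcal L$. This covers Fig.2 of the source paper.

**Related works.** The sufficiency argument is standard. Converses for other decomposition conditions are due to Dou et al. (2022), Park et al. (2026) and Chen & Peng (2025). Appendix D sets out what we borrow and what differs.

## 4 Conclusions

Linear factorizability of an action-value function is not equivalent to decomposability. Decomposability means that value iteration with separable $M$ runs on each summand separately. Under responsiveness, it also means that each summand of the true action-value depends only on its own group's policy. Factorizability across a responsive set of policies corresponds to the weaker Eq.5.

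## REFERENCES

Santiago Amaya-Corredor, Miguel Calvo-Fullana, and Anders Jonsson. Coordination graphs for constrained multi-agent reinforcement learning. arXiv:2606.02337, 2026.

Anonymous. Towards completely expressive capacity of mixed multi-agent Q value function. Manuscript under double-blind review, n.d.

David Cheikhi and Daniel Russo. On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136, 2024.

Shuze Chen and Tianyi Peng. Multi-agent Markov entanglement. *NeurIPS*, 2025. arXiv:2506.02385.

Robert Dadashi, Adrien Ali Taïga, Nicolas Le Roux, Dale Schuurmans, and Marc G. Bellemare. The value function polytope in reinforcement learning. *ICML*, 2019.

Zehao Dou, Jakub Grudzien Kuba, and Yaodong Yang. Understanding value decomposition algorithms in deep cooperative multi-agent reinforcement learning. arXiv:2202.04868, 2022.

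David Gilbarg and Neil S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Alistair Letcher, Mattie Fellows, Alexander D. Goldie, Jonathan Richens, Jakob N. Foerster, and Oliver Richardson. Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173, 2026.

Chanwoo Park, Kaiqing Zhang, and Asuman Ozdaglar. Multi-player zero-sum Markov games with networked separable interactions. arXiv:2307.09470v4, 2026 (first version 2023).

Peter Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.

Xiangwu Wang, Chengwei Cao, and Hongyuan Tang. Reachability-certified subteam decomposition for locally interacting multi-agent MDPs. arXiv:2609.08366, 2026.

## A Proof of Theorems 3.3 and 3.5

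### A.1 Proof of Sufficiency

*Proof.* Assume Eq.2 and set $T_iq=r_i+\gamma\mathcal PMq$, the value iteration step of the $i$-th sub-MMDP. By Eq.1 and Eq.2, $T_i$ maps $\mathcal L_i$ into itself and Eq.3 holds. Hence $T^h0=\sum_iT_i^h0$ for every horizon $h$. All these maps are contractions, so letting $h\to\infty$ gives $\mathcal Q=\sum_i\mathcal Q_i$, where $\mathcal Q_i\in\mathcal L_i$ is the fixed point of $T_i$. For $M=\pi$, the map $T_i$ involves only $\pi_i$, which gives Eq.4.

Assume Eq.5 instead. A local policy maps $\mathcal L$ into $\mathcal V$, so $T\mathcal L\subseteq\mathcal L$ and $\mathcal Q^\pi=\lim_hT^h0\in\mathcal L$. □

### A.2 Proof of Necessity

*Proof for Theorem 3.3.* Eq.3 gives $r=T0=\sum_iT_i0\in\mathcal L$. For $f\in\mathcal V_i$ we have $Mf=f$. Taking $q_i=f$ and all other summands zero,

$$\gamma\mathcal Pf=Tf-T0=T_if-T_i0\in\mathcal L_i.\qquad\square$$

*Proof for Theorem 3.5.* Take $\pi$ from Definition 3.4, and let $N=I-\gamma\pi\mathcal P$ act on state functions. It is invertible because $\|\gamma\pi\mathcal P\|<1$. For each $i,z,\pi'$ supplied by that definition, put $D=V^{\pi'}-V^\pi\neq0$. The Bellman equations give

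$$\gamma\mathcal PD=\mathcal Q^{\pi'}-\mathcal Q^\pi,\qquad\text{hence}\qquad ND=(\pi'-\pi)\mathcal Q^{\pi'}.\tag{6}$$

Since $\mathcal Q^{\pi'}\in\mathcal L$ and only $\pi_i(\cdot|z)$ has changed, $ND$ is a multiple of $\mathbf 1_{i,z}$. The multiple is nonzero because $D\ne0$.

Let $W_i$ be the span of the constant $\mathbf 1$ and the differences $D$ belonging to $i$. We have $N\mathbf 1=(1-\gamma)\mathbf 1$, and $\mathbf 1$ together with all but one of the indicators spans $\mathcal V_i$. Therefore

$$NW_i=\mathcal V_i.\tag{7}$$

(a) By Eq.4, the summands with $j\ne i$ cancel in $V^{\pi'}-V^\pi$ and in $\mathcal Q^{\pi'}-\mathcal Q^\pi$. So $W_i\subseteq\mathcal V_i$ and $\mathcal PW_i\subseteq\mathcal L_i$. By Eq.7, $W_i$ and $\mathcal V_i$ have the same dimension. They are therefore equal, and $\mathcal P\mathcal V_i\subseteq\mathcal L_i$.

(b) All policies in $\Pi$ have action-values in $\mathcal L$, hence state values in $\mathcal V$. So $W=\sum_iW_i$ satisfies $W\subseteq\mathcal V$ and $\mathcal PW\subseteq\mathcal L$. By Eq.7, $NW=\mathcal V$. Again the dimensions force $W=\mathcal V$, and $\mathcal P\mathcal V\subseteq\mathcal L$.

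In both cases $V^\pi\in\mathcal V$, so $r=\mathcal Q^\pi-\gamma\mathcal PV^\pi\in\mathcal L$. □

## B Examples of Decomposable & Indecomposable MMDPs

Examples 1 and 2 prove Proposition 3.2.

**Example 1: necessity fails.** Take two agents, $s,u_1,u_2\in\{0,1\}$, and

$$r(s,u)=s,\qquad\mathcal P(s'=1|s,u)=\tfrac12(u_1+u_2).$$

For any policy, including an optimal one, put $\delta=V^\pi(1)-V^\pi(0)$. Then

$$\mathcal Q^\pi(s,u)=\big[s+\gamma V^\pi(0)+\tfrac{\gamma\delta}2u_1\big]+\tfrac{\gamma\delta}2u_2,$$

which is linearly factorizable on $\{(s,u_1),(s,u_2)\}$.

Suppose the task were decomposable on some family. Since $r=s$, some $\hat s_i$ is nonconstant and thus determines $s$. Its transition law then depends on both actions. This is impossible, because a proper group contains only one agent.

Ties are not the cause. If $p_s$ is the probability of moving from $s$ to $1$ under $\pi$, then $\delta=1+\gamma(p_1-p_0)\delta$. Thus $\delta>0$ and the greedy action is unique. On the family above all policies are local, and they form a responsive set by Section 3.2.

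**Example 2: sufficiency fails without separability.** Let the state $(s_1,s_2)\in\{\pm1\}^2$ never change, and let three agents have actions in $\{\pm1\}$. Take

$$\hat s_i=s_i,\qquad\hat u_1=(u_1,u_2),\qquad\hat u_2=(u_2,u_3),\qquad r=s_1u_2+s_2u_2.$$

This task is decomposable, and $\mathcal Q^*=r+\frac{\gamma}{1-\gamma}|s_1+s_2|$. For fixed $u$, every $q\in\mathcal L$ satisfies $\sum_ss_1s_2\,q(s,u)=0$. For $\mathcal Q^*$ this sum is $4\gamma/(1-\gamma)$, so $\mathcal Q^*\notin\mathcal L$.

Any policy with $u_2=s_1$ is optimal and is not local. Locality therefore cannot be dropped for sarsa either.

**Example 3: responsiveness cannot allow two exceptions.** Take $s,u_1,u_2\in\{0,1\}$, the family $\{(s,u_1),(s,u_2)\}$, the transition $s'=u_1u_2$ and the reward $r=0$. Eq.4 holds with zero summands. Eq.2 and Eq.5 both fail, since $u_1u_2\notin\mathcal L$. Each $\hat{\mathcal S}_i$ has two elements, so Theorem 3.5 would be false with "at most two" in Definition 3.4.

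**Example 4: $\mathcal Q^*$ alone implies neither condition.** In Example 3, change the reward to $r=s+u_1+u_2-\gamma(2+u_1u_2)$. Then $s+u_1+u_2$ solves the Bellman optimality equation. So $\mathcal Q^*$ lies in $\mathcal L$ and has unique greedy actions, while both conditions in Eq.2 fail. This is why the Q-learning converse is stated for value iteration.

## C Infinite State and Action Spaces

Let the spaces be measurable, $r$ bounded and measurable, and $\mathcal P$ and the policies probability kernels. Keep the action sets finite when $M=\max$. Let $\mathcal V_i$ and $\mathcal L_i$ consist of the bounded functions measurable with respect to $\hat s_i$ and $(\hat s_i,\hat u_i)$. Decomposability is again Eq.2. Locality means $\pi\mathcal L_i\subseteq\mathcal V_i$, and $\pi_i$ is the restriction of $\pi$ to $\mathcal L_i$.

Theorem 3.3 and the implication from Eq.2 to Eq.4 hold with unchanged proofs. The converse in Theorem 3.5(a) takes the following form.

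**Proposition C.1.** *Suppose Eq.4 holds for all local policies. Suppose there is a local $\pi$ such that, for each $i$, some local $\pi'$ has $\pi'_j=\pi_j$ for all $j\ne i$ and $g=(\pi'-\pi)\mathcal Q^\pi$ nowhere zero. Then $\mathcal{MG}$ is decomposable.*

*Proof.* Fix $i$, and note that $g\in\mathcal V_i$. Put

$$R=N^{-1}=\sum_{t\ge0}(\gamma\pi\mathcal P)^t,\qquad W=\{f\in\mathcal V_i:\mathcal Pf\in\mathcal L_i\}.$$

By dominated convergence, $R$ preserves bounded pointwise limits of sequences, and the subspace $W$ is closed under them.

For $h\in\mathcal V_i$ with $0\le h\le1$, and $0<\epsilon\le1$, the policy $\pi^\epsilon=\pi+\epsilon h(\pi'-\pi)$ is local and changes only the $i$-th marginal. By Eq.4 and Eq.6,

$$(V^{\pi^\epsilon}-V^\pi)/\epsilon=R\big[h(\pi'-\pi)\mathcal Q^{\pi^\epsilon}\big]\in W.$$

The right side is bounded uniformly in $\epsilon$. Hence $V^{\pi^\epsilon}\to V^\pi$ and $\mathcal Q^{\pi^\epsilon}\to\mathcal Q^\pi$ uniformly as $\epsilon\to0$, and so $R(hg)\in W$. By linearity this holds for every $h\in\mathcal V_i$. Given $f\in\mathcal V_i$, take $h=fg/(g^2+1/m)$ and let $m\to\infty$ to obtain $Rf\in W$. Thus $R\mathcal V_i\subseteq W\subseteq\mathcal V_i$.

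We replace the dimension count by the method of continuity (Gilbarg & Trudinger, 2001, Theorem 5.2). It states that if bounded operators $L_0,L_1$ on a Banach space satisfy $\|((1-t)L_0+tL_1)f\|\ge c\|f\|$ for all $f$ and all $t\in[0,1]$, with a fixed $c>0$, then $L_1$ is onto exactly when $L_0$ is. On $\mathcal V_i$ we have

$$\|((1-t)I+tR)f\|=\|(I-(1-t)\gamma\pi\mathcal P)Rf\|\ge(1-\gamma)\|Rf\|\ge\tfrac{1-\gamma}{1+\gamma}\|f\|.$$

So $R\mathcal V_i=\mathcal V_i$, which gives $\mathcal P\mathcal V_i\subseteq\mathcal L_i$. As this holds for every $i$, we get $r=\mathcal Q^\pi-\gamma\mathcal PV^\pi\in\mathcal L$. □

## D Related Works

### D.1 Decomposition of Multi-Agent Games

Definition 3.1 and the idea of comparing two policies come from the source paper. Eq.7 supplies what its argument lacks: the value differences are numerous enough to test every local transition probability. The closest other converses differ from ours as follows.

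1. Dou et al. (2022, Proposition 1 in their labelling of decomposable games, Section 3) characterize the games in which the Bellman update of *every* function is additive. Their condition is additivity of the reward and of the whole transition kernel. Example 1 is a game of their type.

2. Park et al. (2026, Proposition 1) prove an analogous result for networked games by testing the update on zero and on indicators. The necessity proof of Theorem 3.3 uses the same device. Their Remark 2 is the closest precedent for Theorem 3.5: it requires only true policy values, provided that for each player some policy has nonconstant action-values at every state. Their summands see the full state and their policies are unrestricted. Theorem 3.5 treats local states, local policies and general groups. We compare statements here and claim no priority for this type of nondegeneracy argument.

3. Chen & Peng (2025, Theorem 2) fix a policy and vary the rewards. They derive separability of the transition matrix by describing the orthogonal complement of a span of tensor products. They also note the obstructions $r=0$ and $\gamma=0$. Theorem 3.5 keeps the reward fixed. If rewards may vary, a dimension count gives the transition condition of Eq.2 directly. For a local $\pi$, the inclusion $(I-\gamma\mathcal P\pi)^{-1}\mathcal L_i\subseteq\mathcal L_i$ must be an equality, so $\mathcal P\mathcal V_i=\mathcal P\pi\mathcal L_i\subseteq\mathcal L_i$.

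### D.2 Value Decomposition

Additivity of values for independent subsystems is well known, and Appendix A.1 is the usual argument; see Cheikhi & Russo (2024, Proposition 4.2) and Wang et al. (2026, Proposition 3). Amaya-Corredor et al. (2026) also use disjointness to split the maximum. Example 4 adapts the reward construction of Cheikhi & Russo (2024, Section 4.3).

Eq.6 is the performance difference identity (Kakade & Langford, 2002). Dadashi et al. (2019) showed that changing a policy at one state moves its value along a column of $N^{-1}$, and we apply this idea to local states. Letcher et al. (2026) recover transitions from sufficiently many value functions obtained by varying the goal.
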